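\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Online Mirror Descent under Time-Varying Sparsity\\ with Applications to Vector and Matrix Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear predictor of bounded $1$-norm can be learned online with regret of order $\sqrt{T\ln m}$, where $m$ is the largest number of nonzero features in an instance. One dense instance is enough to spoil this bound. We ask how the regret depends on the whole sequence of sparsity levels and, more generally, on the sorted feature magnitudes of each instance.

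For every such sequence we determine the minimax regret up to a universal constant. It is attained, with no prior knowledge of the sequence, by mirror descent with a time-varying mixture of $q$-norm regularizers. The answer is not an average over the rounds: reversing time can change the minimax regret by a factor of order $\ln T$, and no fixed regularizer is optimal. We derive an improved scale-invariant algorithm, an optimal algorithm for experts with sparse gains, and an extension to matrices in which rank replaces sparsity.
\end{abstract}

\section{Introduction}
Online algorithms are often run in very large feature spaces on instances with few nonzero entries. The $p$-norm algorithms \citep{GLS01,Gentile03} suit this situation. If all instances have bounded entries, at most $m$ of them nonzero, then choosing $p$ of order $\ln m$ gives regret of order $\sqrt{T\ln m}$ against the unit ball of the $1$-norm, in any dimension. \citet{KP16} proved this rate, together with a matching lower bound, for experts with sparse gains.

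The value of $m$ need not be known. In their study of online mirror descent (OMD) with time-varying regularizers, \citet{OCC15} let $p$ follow the logarithm of the largest sparsity level seen so far, and obtained a bound that is also invariant to feature rescalings. The running maximum is there to make the regularizers increase with time. Other methods use a doubling trick on $m$ \citep{KP16}, or compete with the best member of a family of norms \citep{FKMS17,Cutkosky19,GMS26}. In each case the benchmark is a single geometry for the entire sequence.

Sparsity, however, varies from one instance to the next, as does the length of documents in a stream. If instance $t$ has $m_t$ nonzero entries, what is the best regret as a function of $m_1,\dots,m_T$? A natural guess is $\sqrt{\sum_t\ln(1+m_t)}$. We show that this guess can be too small, and also too large, by an unbounded factor.

In this paper we answer the question in a more general form, where each round is described by the sorted magnitudes of its instance, which we call its profile. We define an explicit function $\Lambda$ of the sequence of profiles and prove that the minimax regret lies between $\Lambda/5$ and $230\Lambda$. The lower bound holds for algorithms that know all profiles in advance. The upper bound is attained by one parameter-free instance of OMD. Up to a constant factor, this algorithm therefore satisfies every valid regret bound on the unit ball that can be written in terms of the profiles. This includes the $p$-norm bound for the best $p$ in hindsight, with no additional logarithms.

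The function $\Lambda$ depends on the order of the rounds: dense instances followed by sparse ones are harder than the same instances in reverse. We find the largest possible size of this effect, and use it to show that OMD with a fixed regularizer loses an unbounded factor, however the regularizer is tuned. Finally, the analysis extends to matrices. There it gives a dimension-free bound on the expected norm of a matrix martingale, sharp for every sequence of bounds on the singular values of the increments.

\section{Online linear prediction}
At each step $t=1,2,\dots$ the learner sees an instance $\bx_t\in\R^d$, chooses $\bw_t\in\R^d$, receives a label $y_t$, and pays $\ell(\ip{\bw_t,\bx_t},y_t)$. The loss is convex and $1$-Lipschitz in its first argument. Let $-\bz_t$ be a subgradient at $\bw_t$ of the loss of round $t$, so that $\bz_t$ is $\bx_t$ times a number in $[-1,1]$. The regret against $\bu$ satisfies
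\[
R_T(\bu)=\sum_{t=1}^T\Bigl(\ell(\ip{\bw_t,\bx_t},y_t)-\ell(\ip{\bu,\bx_t},y_t)\Bigr)\le\sum_{t=1}^T\ip{\bz_t,\bu-\bw_t}~.
\]
Throughout, $S$ is a nonempty closed convex subset of the unit ball $\{\bw:\norm{\bw}_1\le1\}$, such as the ball itself or the simplex. We write $\btheta_t=\bz_1+\dots+\bz_{t-1}$.

\subsection{Profiles and further notation}
A \emph{profile} is a sequence $a(1)\ge a(2)\ge\dots\ge0$ with $a(k)=0$ for $k>d$. The profile of a vector lists the absolute values of its entries in decreasing order. A vector is \emph{dominated} by $a$ if its profile is at most $a$ at every $k$. For profiles $a_1,\dots,a_T$ define
\begin{equation}\label{eq:Lambda}
\Lambda(a_1,\dots,a_T)=\sup_{\delta\in[0,1]^T}\ \sum_{t=1}^T\delta_t\,a_t\bigl(\lfloor2^{E_t}\rfloor\bigr)
\qquad\text{where}\quad E_t=\sum_{s=t}^T\delta_s^2~.
\end{equation}
Informally, an adversary keeps a pool of candidates for the best coordinate. Giving the eventual winner a bias $\delta_t$ in round $t$ uses up about $\delta_t^2$ bits of the pool. So at time $t$ the pool must still have $2^{E_t}$ members, and the largest magnitude that all of them can receive is $a_t(\lfloor2^{E_t}\rfloor)$.

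The value $\Lambda$ is monotone in the profiles. Taking $\delta_t$ proportional to $a_t(1)$, with $E_1$ just below $1$, gives
\begin{equation}\label{eq:V}
\sqrt{V_T}\le\Lambda\qquad\text{where}\quad V_t=\sum_{s\le t}a_s(1)^2~.
\end{equation}
The \emph{flat} profile of size $m$ consists of $m$ ones followed by zeros. For flat profiles of sizes $m_1,\dots,m_T$, definition~\eqref{eq:Lambda} becomes
\begin{equation}\label{eq:flat}
\Lambda(m_1,\dots,m_T)=\max\Bigl\{\sum_t\delta_t\,:\,\delta\in[0,1]^T,\ E_t\le\log_2(1+m_t)\text{ whenever }\delta_t>0\Bigr\}~.
\end{equation}
This equals $\min\{T,\sqrt{T\log_2(1+m)}\}$ when all sizes are $m$.

For a convex differentiable $f$, let $D_f(\bw',\bw)=f(\bw')-f(\bw)-\ip{\nabla f(\bw),\bw'-\bw}$ and $f^*(\btheta)=\max_{\bw\in S}\bigl(\ip{\bw,\btheta}-f(\bw)\bigr)$. If $f$ is strictly convex, the maximizer is $\nabla f^*(\btheta)$. By first-order optimality, any maximizer $\bw$ satisfies
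\begin{equation}\label{eq:opt}
\ip{\bw',\btheta}-f(\bw')\le\ip{\bw,\btheta}-f(\bw)-D_f(\bw',\bw)\qquad\text{for all }\bw'\in S~.
\end{equation}

\section{Mirror descent with mixtures of norms}
For $j\ge0$ let $N_j=2^{2^j}-1$ and $\varepsilon_j=2^{-j-1}$, and let $J$ be the largest index with $N_J\le d$. Define
\[
\gamma_j(v)=|v|\bigl(|v|/4\bigr)^{\varepsilon_j}~,\qquad g_j(\bw)=\sum_{i=1}^d\gamma_j(w_i)~,\qquad\mu_j=g_j-g_{j-1}~,
\]
with $\gamma_{-1}=0$ and $g_{-1}=0$. Thus $g_j$ is a multiple of $\norm{\cdot}_q^q$ for $q=1+\varepsilon_j$. On the unit ball we have $0\le g_{j-1}\le g_j\le1$. One can think of $\mu_j(\bw)$ as the mass that $\bw$ places on entries whose size is an inverse power of $N_j$.

Algorithm~\ref{alg} is OMD with a regularizer that mixes the $g_j$. It stores the tail sums $F_{t,j}$ of the mixture weights. We use the notation
\[
\lambda_{t,j}=F_{t,j}-F_{t,j+1}~,\qquad\phi_t=\sum_{j=0}^J\lambda_{t,j}\,g_j~,\qquad
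\Delta_{t,j}=\min\Bigl\{a_t(N_j),\ \frac{2^ja_t(N_j)^2}{\lambda_{t-1,j}}\Bigr\}~,
\]
where $\Delta_{t,j}=a_t(N_j)$ if $\lambda_{t-1,j}=0$. In linear prediction, $a_t$ is the profile of $\bx_t$.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\btheta_1=\boldsymbol{0}$, $F_{0,j}=0$ for all $j$, and $F_{t,J+1}=0$ for all $t$
\FOR{$t=1,2,\dots$}
\STATE Receive a profile $a_t$
\STATE For $j=J,\dots,0$ set $F_{t,j}=\max\{F_{t,j+1},\ F_{t-1,j}+\Delta_{t,j}\}$
\STATE Let $f_t=11(\phi_{t-1}+\phi_t)+5\sqrt{V_t}\,g_1$
\STATE Play $\bw_t=\nabla f_t^*(\btheta_t)$, or any point of $S$ if $V_t=0$
\STATE Receive $\bz_t$ dominated by $a_t$ and set $\btheta_{t+1}=\btheta_t+\bz_t$
\ENDFOR
\end{algorithmic}
\caption{OMD with a mixture of norms}\label{alg}
\end{algorithm}

Besides $\btheta_t$, the algorithm keeps $O(\ln\ln d)$ numbers. On the ball or the simplex, $\bw_t$ solves a separable convex problem with one coupling constraint, and can be found by bisection on the multiplier.

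The weights $\lambda_{t,j}$ are nonnegative, but they may decrease over time. The regularizer increases nonetheless. Indeed, summation by parts gives $\phi_t=\sum_jF_{t,j}\mu_j$, so on the unit ball
\begin{equation}\label{eq:growth}
\phi_t\le F_{t,0}\qquad\text{and}\qquad\phi_t-\phi_{t-1}\ge\psi_t:=\sum_{j=0}^J\Delta_{t,j}\,\mu_j\ge0~.
\end{equation}
We use this growth to cancel the cost of each gradient step. The idea of such a cancellation goes back to \citet{Vovk01} and \citet{AW01}, and is made general in \citep[Lemma~1]{OCC15}. The following lemma shows that $\psi_t$ is large enough for the purpose.

\begin{lemma}\label{l:step}
Let $\bz$ be dominated by $a_t$, let $\rho>0$, and let $f=2\phi_{t-1}+\rho g_1$. Then, for all $\bw,\bw'$ in the unit ball,
\begin{equation}\label{eq:step}
\ip{\bz,\bw'-\bw}-D_f(\bw',\bw)\le11\bigl(\psi_t(\bw)+\psi_t(\bw')\bigr)+\frac{10\,a_t(1)^2}{\rho}~.
\end{equation}
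\end{lemma}
\begin{proof}
Write $f(\bw)=\sum_i\gamma(w_i)$, and set $v_i=\max\{|w_i|,|w_i'|\}$ and $h_i=|w_i'-w_i|\le2v_i$. The derivative $\gamma'$ is absolutely continuous, and $\gamma''(v)$ decreases in $|v|$. Hence the left-hand side of~\eqref{eq:step} is at most
\[
\sum_{i\,:\,v_i>0}\Bigl(h_i|z_i|-\tfrac12\gamma''(v_i)h_i^2\Bigr)~.
\]
Lemma~\ref{l:scalar} in the Appendix bounds this sum by $11\psi_t(\bv)+10a_t(1)^2/\rho$. Finally, $\psi_t(\bv)\le\psi_t(\bw)+\psi_t(\bw')$, because $\psi_t$ is a sum of nonnegative even functions of the coordinates.
\end{proof}

Next we bound the total growth of the regularizer. The proof traces the recursion backwards and builds a vector $\delta$ for~\eqref{eq:Lambda}.

\begin{lemma}\label{l:F}
For every sequence of profiles, $F_{T,0}\le10\,\Lambda(a_1,\dots,a_T)$.
\end{lemma}
\begin{proof}
We claim that for each $j\le J$ and each time $\tau$ there are $s\in\{0,\dots,\tau\}$ and $\delta_{s+1},\dots,\delta_\tau\in[0,1]$ such that
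\begin{equation}\label{eq:claim}
F_{\tau,j}\le F_{s,j+1}+4\sum_{t=s+1}^\tau\delta_t\,a_t(N_j)\qquad\text{and}\qquad\sum_{t=s+1}^\tau\delta_t^2\le3\cdot2^j~.
\end{equation}
Let $s\le\tau$ be the last time at which $\lambda_{s,j}\le F_{\tau,j}-F_{s,j}$. It exists because $\lambda_{0,j}=0$. With $G=F_{\tau,j}-F_{s,j}$ we have $F_{\tau,j}\le F_{s,j+1}+2G$. If $G=0$ we take $\delta=0$, so assume $G>0$.

For $s<t\le\tau$ we have $\lambda_{t,j}>F_{\tau,j}-F_{t,j}\ge0$, and therefore $F_{t,j}=F_{t-1,j}+\Delta_{t,j}$. Let $r$ be the first time with $F_{r,j}-F_{s,j}\ge G/2$. Set $\delta_t=\Delta_{t,j}/a_t(N_j)$ for $s<t\le r$, with $0/0=0$, and set $\delta_t=0$ for $t>r$. Then $\sum_t\delta_ta_t(N_j)\ge G/2$, which gives the first inequality. For $s+1<t\le r$ we have $\lambda_{t-1,j}>F_{\tau,j}-F_{t-1,j}>G/2$, so
\[
\delta_t^2\le\frac{2^j\Delta_{t,j}}{\lambda_{t-1,j}}\le\frac{2^{j+1}\Delta_{t,j}}{G}~.
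\]
These terms sum to at most $2^{j+1}$, and $\delta_{s+1}^2\le1$. This proves the claim.

Now let $s_0=T$, and for $j=0,\dots,J$ apply~\eqref{eq:claim} with $\tau=s_j$ to obtain $s_{j+1}$. Put $\delta_t=0$ for $t\le s_{J+1}$. Adding the inequalities,
\[
F_{T,0}\le4\sum_{j=0}^J\ \sum_{s_{j+1}<t\le s_j}\delta_t\,a_t(N_j)~.
\]
For $s_{j+1}<t\le s_j$ we have $E_t\le3(1+2+\dots+2^j)<6\cdot2^j$, hence $\lfloor2^{E_t/6}\rfloor\le N_j$. Using $\delta/\sqrt6$ in~\eqref{eq:Lambda} gives $F_{T,0}\le4\sqrt6\,\Lambda\le10\Lambda$.
\end{proof}

The two lemmas combine into our main bound. We have not optimized the constants.

\begin{theorem}\label{t:upper}
For every $T$ and every $\bu\in S$, Algorithm~\ref{alg} satisfies
\[
\sum_{t=1}^T\ip{\bz_t,\bu-\bw_t}\le230\,\Lambda(a_1,\dots,a_T)~.
\]
\end{theorem}
\begin{proof}
Rounds with $V_t=0$ have no effect, and we discard them. Let $\Phi_t=\bigl(22\phi_t+5\sqrt{V_t}\,g_1\bigr)^*$. Fix any $\btheta$ and any $\bz$ dominated by $a_t$. Let $\bw=\nabla f_t^*(\btheta)$, and let $\bw'$ attain the maximum defining $\Phi_t(\btheta+\bz)$. Using~\eqref{eq:growth}, then~\eqref{eq:opt}, then~\eqref{eq:growth} again,
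\begin{align*}
\Phi_t(\btheta+\bz)-\ip{\bw',\bz}
&\le\ip{\bw',\btheta}-f_t(\bw')-11\psi_t(\bw')\\
&\le\ip{\bw,\btheta}-f_t(\bw)-D_{f_t}(\bw',\bw)-11\psi_t(\bw')\\
&\le\Phi_{t-1}(\btheta)-D_{f_t}(\bw',\bw)-11\bigl(\psi_t(\bw)+\psi_t(\bw')\bigr)~.
\end{align*}
The function $f_t-2\phi_{t-1}-5\sqrt{V_t}\,g_1$ is convex. So Lemma~\ref{l:step} with $\rho=5\sqrt{V_t}$ yields
\begin{equation}\label{eq:potential}
\Phi_t(\btheta+\bz)\le\Phi_{t-1}(\btheta)+\ip{\nabla f_t^*(\btheta),\bz}+\frac{2a_t(1)^2}{\sqrt{V_t}}~.
\end{equation}
The last term is at most $4(\sqrt{V_t}-\sqrt{V_{t-1}})$, and $\Phi_0(\boldsymbol{0})=0$. Summing~\eqref{eq:potential} along the run of the algorithm,
\[
\ip{\bu,\btheta_{T+1}}-22F_{T,0}-5\sqrt{V_T}\le\Phi_T(\btheta_{T+1})\le\sum_{t=1}^T\ip{\bw_t,\bz_t}+4\sqrt{V_T}~.
\]
Lemma~\ref{l:F} and~\eqref{eq:V} complete the proof.
\end{proof}

The doubly exponential scale $N_j$ is borrowed from generic chaining \citep{Talagrand14}. The use of weights that are bounded both entrywise and in Euclidean norm comes from the description of Rademacher sums by \citet{MS90}.

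\section{A matching lower bound}
We now show that Theorem~\ref{t:upper} is tight for each sequence of profiles. The adversary runs a knockout tournament among the coordinates. Deciding each match with a block of random labels is a classical device; see \citet{BPS09}. We use Khintchine's inequality in the form $\E|\sum_tc_ty_t|\ge\sqrt{\sum_tc_t^2/2}$, for independent uniform signs $y_t$ and real numbers $c_t$ \citep{Szarek76}.

\begin{theorem}\label{t:lower}
Let $d\ge2$, let $a_1,\dots,a_T$ be any profiles, and let $y_1,\dots,y_T$ be independent uniform signs. There are instances $\bx_t$, with profile $a_t$ and depending only on $y_1,\dots,y_{t-1}$, such that
\[
\E\max_i\sum_{t=1}^Ty_tx_{t,i}\ge\frac15\,\Lambda(a_1,\dots,a_T)~.
\]
Hence, for the loss $\ell(\hat y,y)=-y\hat y$, every algorithm has expected regret at least $\Lambda/5$ against the best coordinate vector, even if it knows the profiles in advance.
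\end{theorem}
\begin{proof}
Fix $\delta\in[0,1]^T$ and let $I_l=\{t:l\le E_t<l+1\}$. These sets are intervals of time, visited in decreasing order of $l$. The sum of $\delta_t^2$ over $I_l$ is less than $2$, and less than $1$ if $l=0$. Let $L=\lfloor\log_2d\rfloor$ and $\sigma_l^2=\sum_{t\in I_l}a_t(2^l)^2$. Blocks with $l>L$ contribute nothing to~\eqref{eq:Lambda}. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:blocks}
\sum_t\delta_t\,a_t\bigl(\lfloor2^{E_t}\rfloor\bigr)\le\sqrt{V_T}+\sqrt2\sum_{l=1}^L\sigma_l~.
\end{equation}

Call $\sum_{s\le t}y_sx_{s,i}$ the score of coordinate $i$. Start with $2^L$ fixed survivors, and use arbitrary fixed instances of the right profiles in the blocks with $l>L$ and in $I_0$. For $l=L,\dots,1$, split the $2^l$ survivors into pairs at the start of $I_l$. Throughout the block, give them the magnitudes $a_t(1),\dots,a_t(2^l)$ in a fixed order, with a plus sign for the first member of each pair and a minus sign for the second. The other coordinates get the remaining magnitudes. At the end of the block, keep the member of each pair with the higher score.

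Condition on the past. Suppose that a pair starts the block with scores $c,c'$ and gains $X,X'$ during it. Both gains have mean zero. Moreover, $X-X'$ is a sum of random signs with coefficients at least $2a_t(2^l)$, and in particular is symmetric. Therefore
\[
\E\max\{c+X,c'+X'\}=\frac{c+c'}2+\frac12\E|c-c'+X-X'|\ge\frac{c+c'}2+\frac12\E|X-X'|\ge\frac{c+c'}2+\frac{\sigma_l}{\sqrt2}~.
\]
So the average score of the survivors grows in expectation by at least $\sigma_l/\sqrt2$. The last survivor has expected score at least $A=\sum_{l=1}^L\sigma_l/\sqrt2$.

A second strategy sets $x_{t,1}=a_t(1)$ and $x_{t,2}=-a_t(2)$ in all rounds. By the same computation it achieves at least $B=\sqrt{V_T/8}$. The right-hand side of~\eqref{eq:blocks} equals $2A+\sqrt8B$. Since $2+\sqrt8<5$, one of the two strategies achieves $\Lambda/5$ when $\delta$ is close enough to optimal. The statement on regret follows because the loss of any algorithm has conditional mean zero in every round.
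\end{proof}

Theorems~\ref{t:upper} and~\ref{t:lower} allow a comparison with earlier work without further computation. Suppose that some algorithm, possibly tuned in hindsight, has a regret bound on the unit ball that depends only on the profiles. That bound is at least $\Lambda/5$, so Algorithm~\ref{alg} meets it up to a constant. For example, the $p$-norm bound \citep{Gentile03,KST12} gives
\[
\Lambda\le5\inf_{p\ge2}\sqrt{(p-1)\sum_{t}\norm{\bx_t}_p^2}~.
\]
\citet{FKMS17} and \citet{Cutkosky19} adapt to $p$ at the price of logarithmic factors, which are thus unnecessary on the unit ball. The inequality can also be far from tight. Take $d=2^T$, one flat profile of size $d$, and $T-1$ of size one. Then $\Lambda\le1+\sqrt T$, while the right-hand side has order at least $T/\sqrt{\ln T}$. Bounds that track individual coordinates across rounds \citep{KKW19,MK20} use information that profiles do not contain, and are not comparable with ours.

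\section{Sparse instances}
In this section we apply the results to sparsity levels, where $\Lambda$ takes the form~\eqref{eq:flat}.

\subsection{Scale-invariant prediction}
Let $m_t=\norm{\bx_t}_0$ and $b_{t,i}=\max_{s\le t}|x_{s,i}|$. Let $B_t$ be the diagonal matrix with entries $b_{t,i}$, and write $B_t^{-1}$ for its pseudoinverse. Take $S$ to be the unit ball, and compute $f_t$ as in Algorithm~\ref{alg} from the flat profiles of sizes $m_t$. Following the reduction of \citet{CO18}, we learn a direction and a length separately. For a parameter $\eta>0$, set
\begin{equation}\label{eq:invariant}
\bv_t=B_t^{-1}\nabla f_t^*\bigl(B_t^{-1}\btheta_t\bigr)~,\qquad r_t=\frac{\eta}{\sqrt t}\sum_{s<t}\ip{\bz_s,\bv_s}~,\qquad\bw_t=r_t\bv_t~.
\end{equation}
Rescaling a feature leaves $B_t^{-1}\bx_t$ and $B_t^{-1}\btheta_t$ unchanged, and hence also the predictions.

\begin{cor}\label{c:invariant}
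For all $\bu\in\R^d$, with $U=\sum_i|u_i|b_{T,i}$, the algorithm~\eqref{eq:invariant} satisfies
\[
R_T(\bu)\le230\,U\Lambda(m_1,\dots,m_T)+\sqrt T\Bigl(\frac{U^2}{2\eta}+\eta\Bigr)~.
\]
\end{cor}
\begin{proof}
The vector $B_t^{-1}\bz_t$ is dominated by the flat profile of size $m_t$. The function $\Phi_{t-1}$ is convex and even in each coordinate, so $\Phi_{t-1}(B_t^{-1}\btheta_t)\le\Phi_{t-1}(B_{t-1}^{-1}\btheta_t)$. Hence~\eqref{eq:potential}, applied to $B_t^{-1}\btheta_t$ and $B_t^{-1}\bz_t$, still telescopes. Bounding $\Phi_T$ from below at the point $B_T\bu/U$ gives
\[
\sum_t\ip{\bz_t,\bu}-U\sum_t\ip{\bz_t,\bv_t}\le230\,U\Lambda~,
\]
which also holds trivially if $U=0$. It remains to add $\sum_t(U-r_t)\ip{\bz_t,\bv_t}$. This is the regret of scalar OMD with the increasing regularizers $\sqrt t\,r^2/(2\eta)$ on inputs in $[-1,1]$. By \citep[Lemma~1]{OCC15}, it is at most $\sqrt T\,U^2/(2\eta)+\sum_t\eta/(2\sqrt t)$.
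\end{proof}

The bound of \citet[Theorem~1]{OCC15} is $\sqrt{e(T+1)(2\ln m-1)}\,\bigl(U^2/(2\eta)+\eta\bigr)$, where $m=\max_tm_t$. Corollary~\ref{c:invariant} is never worse by more than a constant factor. In the example that closes the previous section, it reduces the order of the bound from $T$ to $\sqrt T$.

\subsection{The order of the rounds}
Consider the following family of sequences. Fix $J\ge1$, let $d=N_J$, and let $n$ be a multiple of $4^J$. For $j=1,\dots,J$, \emph{phase} $j$ consists of $n2^{-j}$ rounds with $m_t=N_j$. In any order, $\sum_t\log_2(1+m_t)=Jn$.

\begin{cor}\label{c:order}
If the phases come in increasing order, then $\Lambda\le\sqrt{2n}$. If they come in decreasing order, then $\Lambda\ge J\sqrt{n/2}$. For arbitrary profiles and $d\ge2$, permuting the rounds changes $\Lambda$ by a factor of at most $\sqrt2\bigl(2+\log_2\min\{T,\log_2d\}\bigr)$.
\end{cor}
\begin{proof}
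For the increasing order, suppose that the first round with $\delta_t>0$ in~\eqref{eq:flat} lies in phase $j$. At most $n2^{1-j}$ rounds remain and $\sum_s\delta_s^2\le2^j$, so $\sum_s\delta_s\le\sqrt{2n}$. For the decreasing order, take $\delta_t=2^j/\sqrt{2n}$ in phase $j$. This phase adds $2^{j-1}$ to the sum of squares, so the constraints hold, and it adds $\sqrt{n/2}$ to the objective.

For the last claim, fix $\delta$ in~\eqref{eq:Lambda}. Put round $t$ in group $0$ if $E_t<1$, and in group $j\ge1$ if $2^{j-1}\le E_t<2^j$. Only groups with $j\le1+\log_2\min\{T,\log_2d\}$ contribute. Keep the $\delta_t$ of the best group, divided by $\sqrt2$, and set the others to zero. If this is group $j$, then in any order of the rounds all tail sums are now below $2^{j-1}$. So no index $\lfloor2^{E_t}\rfloor$ in the group increases.
\end{proof}

Thus $\sqrt{\sum_t\log_2(1+m_t)}$ overestimates the minimax regret in one order and underestimates it in the other, both times by a factor of order at least $\sqrt J$. With $n=4^J$, reversing time changes the minimax regret by a factor of order $J\asymp\ln T\asymp\ln\ln d$, which is the largest possible. A related dependence on order is known for the maxima of the generalized random energy model \citep{Derrida85} and of branching random walks with time-dependent variance \citep{FZ12}.

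\subsection{Fixed regularizers}
When the set of allowed gradients is symmetric and does not change, OMD with a suitable fixed regularizer is essentially optimal \citep{SST11,GSJ24}. This fails under varying sparsity, because a fixed regularizer cannot profit from a favorable order.

\begin{theorem}\label{t:fixed}
Fix $J$, let $n$ be a large enough multiple of $2\cdot4^J$, and let $m_1,\dots,m_T$ list the phases in increasing order. Let $S$ be the unit ball and let $f$ be any strongly convex regularizer on $S$, possibly depending on $n$ and $J$. There are $\bz_t\in\{-1,0,1\}^d$ with $\norm{\bz_t}_0\le m_t$ such that $\bw_t=\nabla f^*(\btheta_t)$ satisfies
\[
\max_{\bu\in S}\sum_t\ip{\bz_t,\bu-\bw_t}\ge\frac{J\sqrt n}{11}\ge\frac J{16}\,\Lambda(m_1,\dots,m_T)~.
\]
\end{theorem}
\begin{proof}
On any input sequence, the left-hand side equals
\begin{equation}\label{eq:static}
\norm{\btheta_{T+1}}_\infty-f^*(\btheta_{T+1})+f^*(\boldsymbol{0})+\sum_tD_{f^*}(\btheta_{t+1},\btheta_t)~.
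\end{equation}
First run the algorithm on the random inputs $y_t\bx_t$ of Theorem~\ref{t:lower}, for the phases in decreasing order and with $n/2$ in place of $n$. By Corollary~\ref{c:order} the expected regret is at least $J\sqrt n/10$, and the regret never exceeds $n$. By Azuma's inequality, $\max_t\norm{\btheta_t}_\infty>n^{2/3}$ has probability at most $dn\exp(-n^{1/3})$. So for large $n$ some realization has regret at least $J\sqrt n/11$ and satisfies $\max_t\norm{\btheta_t}_\infty\le n^{2/3}$.

Replay the phases of this realization in increasing order. Before each phase, move $\btheta$ to the point where that phase originally started, using inputs that are signed coordinate vectors. After the last phase, move it in the same way to the original final point. Each move takes at most $2dn^{2/3}$ rounds. Phase $j$ has $n2^{-j-1}$ spare rounds, which is enough for two moves when $n$ is large, and we fill the rest with zero inputs. Every term of~\eqref{eq:static} is preserved, and the added divergences are nonnegative. The second inequality of the theorem follows from $\Lambda\le\sqrt{2n}$.
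\end{proof}

\subsection{Prediction with expert advice}
In the experts setting, $S$ is the simplex and $\bw_t$ is chosen before anything is known about the gain vector $\bz_t\in[-1,1]^d$. We show that the optimal dependence on $m_t=\norm{\bz_t}_0$ can still be attained. Compute $\phi_t$ from the flat profiles of sizes $m_t$. Let $c_{t,j}$ be the number of rounds $s\le t$ with $m_s\ge N_j$, and let $\kappa_{t,j}=\sqrt{c_{t,j}}$ if $c_{t,j}\ge2^j$ and $\kappa_{t,j}=0$ otherwise. We run OMD with
\begin{equation}\label{eq:experts}
f_{t+1}=22\phi_t+5\kappa_{t,0}\,g_1+11\sum_{j=0}^J\kappa_{t,j}\,g_j^2~,
\end{equation}
playing arbitrarily while the regularizer is zero. The squared terms slow the movement of mass between scales.

\begin{theorem}\label{t:experts}
OMD with the regularizers~\eqref{eq:experts} satisfies $\sum_{t=1}^T\ip{\bz_t,\bu-\bw_t}\le300\,\Lambda(m_1,\dots,m_T)$ for every $T$ and every $\bu\in S$.
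\end{theorem}
\begin{proof}
If $c_{T,j}\ge2^j$, take $\delta_t=\sqrt{2^j/c_{T,j}}$ in~\eqref{eq:flat} on the rounds with $m_t\ge N_j$. This shows that, for all $j$,
\begin{equation}\label{eq:kappa}
\kappa_{T,j}\le2^{-j/2}\Lambda~.
\end{equation}
Since $f_{t+1}-f_t\ge22\psi_t$, inequality~\eqref{eq:opt} gives $f_{t+1}^*(\btheta_{t+1})\le f_t^*(\btheta_t)+\ip{\bw_t,\bz_t}+e_t$, where
\[
e_t=\ip{\bz_t,\bw_{t+1}-\bw_t}-D_{f_t}(\bw_{t+1},\bw_t)-22\psi_t(\bw_{t+1})~.
\]
So the regret is at most $f_{T+1}(\bu)+\sum_te_t$. We always have $e_t\le2$, and $e_t\le0$ if $m_t=0$.

Call round $t$ \emph{early} if $m_t\ge N_j$ and $c_{t-1,j}<2^j$ for some $j$. Each $j$ accounts for at most $2^j$ early rounds. We claim that their number $\nu$ is at most $3\Lambda$. This is clear if $\nu\le1$. Otherwise choose $l$ with $\nu/4<2^l\le\nu/2$. The indices below $l$ account for fewer than $\nu/2$ early rounds, so $c_{T,l}\ge\nu/2$, and~\eqref{eq:kappa} gives $\Lambda\ge\nu/\sqrt8$. The early rounds thus contribute at most $6\Lambda$.

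Now let $t$ be any other round with $m_t\ge1$, and put $\xi_j=g_j(\bw_t)-g_j(\bw_{t+1})$. As $g_j$ is convex and nonnegative, $D_{g_j^2}(\bw_{t+1},\bw_t)\ge\xi_j^2$. Also $\psi_t=\sum_j(\Delta_{t,j}-\Delta_{t,j+1})g_j$, where $\Delta_{t,J+1}=0$ and $|\Delta_{t,j}-\Delta_{t,j+1}|\le a_t(N_j)$. Lemma~\ref{l:step} with $\rho=5\kappa_{t-1,0}$ yields
\begin{align*}
e_t&\le\frac2{\kappa_{t-1,0}}+11\bigl(\psi_t(\bw_t)-\psi_t(\bw_{t+1})\bigr)-11\sum_j\kappa_{t-1,j}\,\xi_j^2\\
&\le\frac2{\kappa_{t-1,0}}+11\sum_{j\,:\,N_j\le m_t}\bigl(|\xi_j|-\kappa_{t-1,j}\,\xi_j^2\bigr)
\le\frac2{\sqrt{c_{t-1,0}}}+\frac{11}4\sum_{j\,:\,N_j\le m_t}\frac1{\sqrt{c_{t-1,j}}}~.
\end{align*}
Each counter appearing here is at least $2^j$ and grows by one in round $t$. These rounds therefore contribute at most $4\kappa_{T,0}+\frac{11}2\sum_j\kappa_{T,j}$. By Lemma~\ref{l:F} and~\eqref{eq:kappa}, the regret is at most
\[
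220\Lambda+6\Lambda+9\kappa_{T,0}+\frac{33}2\sum_j\kappa_{T,j}\le300\Lambda~.\qedhere
\]
\end{proof}

By Theorem~\ref{t:lower}, this bound is optimal for every sequence of sparsity levels. It implies the rate $\sqrt{T\ln m}$ of \citet{KP16}, which is its worst case given $m=\max_tm_t$.

\section{Matrix instances}
Let the instances be real symmetric $d\times d$ matrices, with $\ip{W,Z}=\tr(WZ)$, and let $S$ be a nonempty closed convex subset of $\{W\succeq0:\tr W\le1\}$. This covers online prediction of a leading eigenvector. The profile of a matrix is its sequence of singular values, so rank plays the role of sparsity. We set $g_j(W)=\tr\gamma_j(W)$, and for a profile $a$ we define the averaged profile
\[
\bar a(k)=\Bigl(\frac1k\sum_{i\le k}a(i)^2\Bigr)^{1/2}\qquad\text{for }k\le d~.
\]

\begin{theorem}\label{t:matrix}
Let each $Z_t$ be dominated by $a_t$, and run Algorithm~\ref{alg} with the profiles $\bar a_t$ and the inputs $Z_t/4$. Then, for every $T$ and every $U\in S$,
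\[
\sum_{t=1}^T\ip{Z_t,U-W_t}\le3680\,\Lambda(a_1,\dots,a_T)~.
\]
\end{theorem}
\begin{proof}
The functions $g_j$ are strictly convex and continuously differentiable, and $0\le g_{j-1}\le g_j\le1$ on $S$. Lemma~\ref{l:matrix} in the Appendix shows that~\eqref{eq:step} holds for the input $Z_t/4$. The proof of Theorem~\ref{t:upper} uses nothing else about the space, so the regret is at most $4\cdot230\,\Lambda(\bar a_1,\dots,\bar a_T)$.

It remains to show that averaging increases $\Lambda$ by a factor of at most $4$. Splitting the average at $\lfloor\sqrt k\rfloor$ gives $\bar a(k)\le a(\lfloor\sqrt k\rfloor)+k^{-1/4}a(1)$. Fix $\delta$ and let $k_t=\lfloor2^{E_t}\rfloor$. Since $\lfloor\sqrt{k_t}\rfloor=\lfloor2^{E_t/2}\rfloor$, using $\delta/\sqrt2$ in~\eqref{eq:Lambda} shows that $\sum_t\delta_ta_t(\lfloor\sqrt{k_t}\rfloor)\le\sqrt2\Lambda$. Since $k_t\ge2^{E_t-1}$ and $\delta_t^2=E_t-E_{t+1}$,
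\[
\sum_t\delta_t^2\,k_t^{-1/2}\le\sqrt2\int_0^\infty2^{-E/2}\,dE\le5~.
\]
By the Cauchy--Schwarz inequality and~\eqref{eq:V}, $\sum_t\delta_tk_t^{-1/4}a_t(1)\le\sqrt5\Lambda$. Finally, $\sqrt2+\sqrt5\le4$.
\end{proof}

As observed in general by \citet{RS17}, a regret bound of this kind implies a martingale inequality.

\begin{cor}
Let $Z_1,\dots,Z_T$ be a martingale difference sequence of symmetric matrices, where $Z_t$ is dominated by a predictable profile $a_t$. Then, for a universal constant $C$,
\[
\E\Bigl\|\sum_{t=1}^TZ_t\Bigr\|_{\mathrm{op}}\le C\,\E\,\Lambda(a_1,\dots,a_T)~.
\]
Conversely, for $d\ge2$ and any deterministic profiles, the left-hand side is at least $\Lambda/5$ for some such sequence.
\end{cor}
\begin{proof}
Apply Theorem~\ref{t:matrix} with $S=\{W\succeq0:\tr W\le1\}$. The matrices $W_t$ are predictable and bounded, so $\E\ip{Z_t,W_t}=0$. This bounds the expected positive part of the largest eigenvalue of $\sum_tZ_t$, and the same argument applies to $-Z_t$. For the converse, place the vectors $y_t\bx_t$ of Theorem~\ref{t:lower} on the diagonal.
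\end{proof}

Up to a constant, Theorem~\ref{t:matrix} contains the Schatten $p$-norm bounds of \citet{KST12} on $S$, for all $p$ at once. The matrix Azuma inequality \citep{Tropp12} and the intrinsic-dimension bounds of \citet{Minsker17} depend on a variance matrix summed over the rounds. They can be better when the eigenvectors of the increments are known to be spread out. When only the singular values are constrained, the corollary cannot be improved beyond its constant.

\section{Conclusions}
We determined, up to a universal constant, how the regret on the unit ball of the $1$-norm depends on the sorted magnitudes of each instance. A single instance of OMD attains this value on all sequences. It does so by moving weight between $q$-norm regularizers while keeping the tail sums of the weights increasing, and no fixed regularizer can match it. The same construction gives scale-invariant, expert and matrix algorithms.

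Two questions remain open. Our constants are large, and we do not know the sharp asymptotic constant, or whether adaptivity changes it. Also, Algorithm~\ref{alg} sees the current profile before predicting, as is natural when instances precede labels. Theorem~\ref{t:experts} removes this requirement for flat profiles, but we have not determined the cost of removing it for arbitrary ones.

\appendix
\section*{Technical lemmas}
\begin{lemma}\label{l:scalar}
Let $\bv\in[0,1]^d$, let $0\le h_i\le2v_i$, and let $(\zeta_1,\dots,\zeta_d)$ be a nonnegative vector dominated by $a_t$. For $\rho>0$ put $\gamma=2\sum_{j=0}^J\lambda_{t-1,j}\gamma_j+\rho\gamma_1$. Then
\[
\sum_{i\,:\,v_i>0}\Bigl(h_i\zeta_i-\tfrac12\gamma''(v_i)h_i^2\Bigr)\le11\psi_t(\bv)+\frac{10\,a_t(1)^2}{\rho}~.
\]
\end{lemma}
\begin{proof}
For $v\in(0,1]$ there is a unique $j\ge0$, the \emph{level} of $v$, such that $y=(v/4)^{\varepsilon_j}$ lies in $(1/4,1/2]$. For this $j$,
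\begin{equation}\label{eq:level}
\frac v4\le\frac1{(N_j+1)^2}~,\qquad\gamma_j(v)-\gamma_{j-1}(v)\ge v(y-y^2)\ge\frac{3v}{16}~,\qquad\gamma_j''(v)=\frac{\varepsilon_j(1+\varepsilon_j)y}{v}\ge\frac{2^{-j-3}}v~.
\end{equation}
Order the coordinates so that $\zeta_k\le a_t(k)$ for all $k$.

First suppose that $v_k/4>(k+2)^{-2}$, and let $j$ be the level of $v_k$. The first inequality in~\eqref{eq:level} gives $k\ge N_j$, so $j\le J$ and $\zeta_k\le a_t(N_j)$. The $k$-th summand is then at most
\[
h_ka_t(N_j)-\frac{\lambda_{t-1,j}\,h_k^2}{2^{j+3}v_k}\le2v_k\min\Bigl\{a_t(N_j),\ \frac{2^ja_t(N_j)^2}{\lambda_{t-1,j}}\Bigr\}=2v_k\Delta_{t,j}\le11\,\Delta_{t,j}\bigl(\gamma_j(v_k)-\gamma_{j-1}(v_k)\bigr)~.
\]
Here the two terms of the minimum come from $h_k\le2v_k$ and from maximizing over $h_k$. These summands add up to at most $11\psi_t(\bv)$.

Now suppose that $0<v_k/4\le(k+2)^{-2}$. Then $\gamma_1''(v_k)=\frac5{64}(v_k/4)^{-3/4}\ge\frac5{64}(k+2)^{3/2}$. Maximizing over $h_k$, the summand is at most $\frac{32}5(k+2)^{-3/2}a_t(1)^2/\rho$. Since $\sum_{k\ge1}(k+2)^{-3/2}\le\sqrt2$, these summands add up to at most $10a_t(1)^2/\rho$.
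\end{proof}

The facts from matrix analysis used below can be found in \citep{Bhatia97}.

\begin{lemma}\label{l:matrix}
Let $\phi_{t-1}$ and $\psi_t$ be computed from the averaged profiles, let $\rho>0$, and let $f=2\phi_{t-1}+\rho g_1$. If the symmetric matrix $Z$ is dominated by $a_t$, then for all $W,W'\succeq0$ of trace at most one,
\[
\ip{Z/4,W'-W}-D_f(W',W)\le11\bigl(\psi_t(W)+\psi_t(W')\bigr)+\frac{10\,a_t(1)^2}{\rho}~.
\]
\end{lemma}
\begin{proof}
Let $M=W+W'$ and $H=W'-W$. Work in an eigenbasis of $M$, with eigenvalues $2v_1\ge\dots\ge2v_d$, so that $v_i\in[0,1]$. Set $h_i^2=\sum_{k\ge i}H_{ik}^2$ and $\zeta_i^2=(Z^2)_{ii}$. By symmetry and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:m1}
\ip{Z,H}\le2\sum_ih_i\zeta_i~.
\end{equation}
By Ky Fan's principle, any $k$ diagonal entries of $Z^2$ sum to at most the sum of its $k$ largest eigenvalues. So $(\zeta_i)$ is dominated by $\bar a_t$. From $-M\preceq H\preceq M$ we get $H=M^{1/2}KM^{1/2}$ with $\norm{K}_{\mathrm{op}}\le1$. Hence $h_i^2=\sum_{k\ge i}4v_iv_kK_{ik}^2\le4v_i^2$.

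We now bound the divergence from below. Restrict all matrices to the range of $M$, where the open segment between $W$ and $W'$ is positive definite. For a constant $c_j>0$ we have $\gamma_j'(v)=c_j\int_0^\infty\frac v{v+r}\,r^{\varepsilon_j-1}dr$. So the second derivative of $g_j$ at $X\succ0$ in the direction $H$ is
\[
c_j\int_0^\infty\tr\bigl[(X+rI)^{-1}H(X+rI)^{-1}H\bigr]\,r^{\varepsilon_j}\,dr~.
\]
This expression decreases as $X$ increases in the semidefinite order, and the whole segment lies below $M$. At $X=M$ the trace equals $\sum_{i,k}H_{ik}^2/\bigl((2v_i+r)(2v_k+r)\bigr)$, which is at least $\sum_ih_i^2/(2v_i+r)^2$. Along the segment, the second derivative is therefore at least $\sum_i\gamma_j''(2v_i)h_i^2\ge\frac12\sum_i\gamma_j''(v_i)h_i^2$. With $\gamma$ as in Lemma~\ref{l:scalar}, Taylor's formula gives
\begin{equation}\label{eq:m2}
D_f(W',W)\ge\frac14\sum_{i\,:\,v_i>0}\gamma''(v_i)h_i^2~.
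\end{equation}
By~\eqref{eq:m1}, \eqref{eq:m2} and Lemma~\ref{l:scalar}, the left-hand side of the claim is at most $\frac{11}2\psi_t(\bv)+5a_t(1)^2/\rho$.

It remains to show that $\mu_j(\bv)\le2\bigl(\mu_j(W)+\mu_j(W')\bigr)$. The function $\gamma_j-\gamma_{j-1}$ is nonnegative and nondecreasing on $[0,1]$. This is clear for $j=0$. For $j\ge1$ its derivative is $y\bigl(1+\varepsilon_j-(1+2\varepsilon_j)y\bigr)$, which is nonnegative because $y=(v/4)^{\varepsilon_j}\le1/(1+\varepsilon_j)$. Let $w_i$ and $w_i'$ be the eigenvalues of $W$ and $W'$ in decreasing order. Weyl's inequality gives $v_{2i}\le v_{2i-1}\le(w_i+w_i')/2\le\max\{w_i,w_i'\}$. Applying $\gamma_j-\gamma_{j-1}$ and summing over $i$ completes the proof.
\end{proof}

\end{document}
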